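# LIMITS OF LOCAL INFERENCE IN DECOMPOSABLE GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

Strong meta Markov models and strong hyper Markov priors lead to estimators that are *local*: the estimate of each clique marginal uses only the data on that clique. We determine, for arbitrary models on finite sample spaces, how much accuracy this can cost.

Suppose that the marginals on cliques and their intersections can be estimated separately with squared Hellinger risk $R$. A local estimator attains risk of order $R$ if the graph has no induced path on four vertices, and of order $\sqrt R$ if the graph is strongly chordal. When the path is present, the square root cannot be improved. On every other decomposable graph there are models for which $R$ is exponentially small in the sample size while every local estimator has risk bounded away from zero. In both lower bounds the sample spaces grow with the sample size.

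A single prior on Lebesgue densities is more restricted still. If the graph has an induced path on four vertices, no such prior that updates locally on the cliques has two particular polynomial densities in its Kullback–Leibler support. If it has none, some locally updating hyper Markov prior is consistent at every positive continuous Markov density on a cube.

## 1. Introduction

Dawid and Lauritzen (1993), referred to below as DL, showed that inference on a decomposable graph can often be carried out one clique at a time. In a strong meta Markov model, the maximum likelihood estimate of a clique marginal depends only on the data for that clique. Under a strong hyper Markov prior, so does its posterior law.

Later work has supplied further hyper Markov laws, both parametric [Letac and Massam (2007), Massam, Liu and Dobra (2009)] and based on the Dirichlet process [Asci, Nappo and Piccioni (2006), Heinz (2009)]. Within the multinomial and normal models, independence requirements of this kind are known to restrict the prior severely [Geiger and Heckerman (1997, 2002), Massam and Wesołowski (2016)]. Here we leave the model arbitrary, and ask whether any procedure with the local property can be accurate.

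Two small graphs show where the difficulties lie. On the path $1-2-3-4$, locality forces the distributions of $X_2$ and $X_3$ to be estimated each from its own data. The two estimates must nevertheless be the margins of a single estimate for $(X_2,X_3)$. If $X_3$ is a function of $X_2$, any mismatch has to be absorbed by putting mass on impossible cells, and squared Hellinger distance charges for this at first order.

Next consider the graph with cliques $123$, $124$, $235$ and $136$. The three two-way margins of $(X_1,X_2,X_3)$ must now be estimated separately, and must admit a joint distribution whatever the data. We shall see that this can make accurate estimation impossible, even when each margin is easily identified.

These turn out to be the only two kinds of obstruction. For finite sample spaces, let $R$ be the minimax risk of estimating the marginals separately. Theorem 2.4 gives the following worst-case orders for the risk of the best local estimator, with constants depending only on the graph.

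| Decomposable graph | Total variation | Squared Hellinger |
|---|---|---|
| no induced path on four vertices | $R$ | $R$ |
| strongly chordal, with such a path | $R$ | $\sqrt R$ |
| not strongly chordal | $1$ | $1$ |

The lower bounds cover strong hyper Markov priors that depend on the model and the sample size, provided the posterior is defined for all data. For one fixed prior on densities, the obstruction already appears in the second row at the two densities $1+x_2x_3/2$ and $1+x_2/2$ (Theorem 6.5). No smoothness or parametric form is assumed for that prior.

The closest work known to us is of three kinds. Vorob'ev (1962) determined when exactly consistent marginals admit a joint distribution. All decomposable graphs pass his test, and the finer distinction needed here is Fagin's (1983) between $\alpha$- and $\beta$-acyclicity. McConway (1981) showed that commuting with all marginalizations forces an opinion pool to be linear; our requirement concerns only the cliques of a fixed graph, and our conclusions concern risk. Finally, Byrne and Dawid (2014) studied strong hyper Markov laws for two variables, and the same independence conditions arise in Bayesian causal discovery [Dhir, Power and van der Wilk (2024)]. We borrow from Byrne and Dawid the idea of conditioning on the odds ratio.

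Section 2 gives the definitions and the classification. Section 3 constructs local estimators, and Sections 4 and 5 prove the lower bounds. Section 6 treats fixed priors. The graph theory and one approximation argument are in the Appendix.

## 2. Local estimators

### 2.1. Definition and basic properties

The graph $\mathcal G=(V,E)$ is always decomposable, and cliques are maximal complete sets. Until Section 6 each variable $X_v$ has a finite sample space. A *model* is any subset $\mathcal P$ of the set $M(\mathcal G)$ of Markov distributions. We write $\theta_A$ for a marginal, $\theta[\phi]$ for the mean of $\phi$ under $\theta$, and $X_A^{(n)}$ for the data on $A$ in a sample of size $n$.

We use the total variation and Hellinger metrics,
$$d(p,q)=\tfrac12\sum|p-q|,\qquad h^2(p,q)=\tfrac12\sum(\sqrt p-\sqrt q)^2,\qquad h^2\le d\le\sqrt2\,h .$$
Neither is increased by marginalization, and neither is changed by attaching the same conditional distribution to both arguments. Both $d$ and $h^2$ are convex.

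**Definition 2.1.** An estimator $\hat\theta$ assigns a joint distribution to every data set $x^{(n)}$. It is *local* if, for every clique $C$, $\hat\theta_C$ is a function of $x_C^{(n)}$ alone.

We do not require $\hat\theta$ to lie in $\mathcal P$, or even in $M(\mathcal G)$, although the estimators we construct are Markov.

Let $\mathcal I$ be the family of intersections of one or more cliques. If two data sets agree on $S\cap T$, there is a third that agrees with the first on $S$ and with the second on $T$. Hence, for a local estimator, $\hat\theta_S$ is a function of $x_S^{(n)}$ for every $S\in\mathcal I$.

For the loss $\ell=d$ or $\ell=h^2$, define
$$R_\ell=\max_{S\in\mathcal I}\ \inf_{q_S}\ \sup_{\theta\in\mathcal P}\mathbf E_\theta\,\ell\big(q_S(X_S^{(n)}),\theta_S\big),\qquad
L_\ell=\inf_{\hat\theta\ \text{local}}\ \sup_{\theta\in\mathcal P}\mathbf E_\theta\,\ell(\hat\theta,\theta).$$
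Then $R_\ell\le L_\ell$. The benchmark $R_\ell$ already allows for each marginal being estimated from its own data. A gap of more than a constant factor is therefore the cost of making the estimates fit together.

**Proposition 2.2.** *The following estimators are local:*

(i) *the maximum likelihood estimator in a strong meta Markov model, if for every data set it is unique and has positive likelihood;*

(ii) *the posterior mean under a strong hyper Markov prior that gives every data set positive probability.*

*In case* (ii), *the worst-case expected loss of a draw from the posterior is also at least $L_\ell$.*

**Proof.** Since $\mathcal G$ is collapsible onto each clique, (i) is DL's Lemma 4.10, and (ii) follows from their Corollary 5.5. The last assertion follows from convexity. □

The working model or prior here need not be confined to $\mathcal P$, and may depend on $\mathcal P$ and $n$.

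### 2.2. The classification

**Definition 2.3.** An edge $\{b,c\}$ is *crossed* if some clique contains $b$ but not $c$, and another contains $c$ but not $b$. A *special cycle* of length $k\ge3$ consists of distinct vertices $v_1,\dots,v_k$ and cliques $C_1,\dots,C_k$ with
$$C_i\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\},\qquad v_{k+1}=v_1 .$$

There is a crossed edge exactly when $\mathcal G$ has an induced path on four vertices. There is no special cycle exactly when $\mathcal G$ is strongly chordal (see Appendix A). Every edge of a special cycle is crossed.

**Theorem 2.4.** *There is a constant $K$, depending only on $\mathcal G$, with the following properties.*

(i) *If $\mathcal G$ has no crossed edge, then $L_{h^2}\le KR_{h^2}$ for all finite sample spaces, models and sample sizes.*

(ii) *If $\mathcal G$ has no special cycle, then $L_d\le KR_d$ and $L_{h^2}\le K\sqrt{R_{h^2}}$, with the same generality.*

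(iii) *If $\mathcal G$ has a crossed edge, then for every $n$ there is a model with*
$$R_{h^2}\le \frac3n,\qquad L_{h^2}\ge\frac1{200\sqrt n}.$$

(iv) *If $\mathcal G$ has a special cycle of length $k$, then for every $n$ there is a model with*
$$R_{h^2}\le R_d\le(128n^2+k)e^{-n/200},\qquad L_d\ge\frac1{200k},\qquad L_{h^2}\ge\frac1{2(200k)^2}.$$

**Note.** In (iii) and (iv) the variables not involved are given one-point sample spaces. They could equally be independent uniform variables. Marginalizing an estimator over them, and averaging it over their data, preserves locality and does not increase its risk.

## 3. Construction of local estimators

### 3.1. Fitting marginals together

**Lemma 3.1.** *Let $\varrho$ be either $d$ or $h$.*

(i) *If $T\subseteq S$ and $r$, $q$ are distributions on $T$, $S$, then*
$$\varrho(r\,q_{S\mid T},\theta_S)\le\varrho(r,\theta_T)+2\varrho(q,\theta_S).$$

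(ii) *If $r,\theta\in M(\mathcal G)$, then $\varrho(r,\theta)\le2\sum_C\varrho(r_C,\theta_C)$, the sum being over cliques.*

**Proof.** Conditional distributions given null events are chosen arbitrarily. We have
$$\varrho(r\,q_{S\mid T},q)=\varrho(r,q_T)\le\varrho(r,\theta_T)+\varrho(q,\theta_S),$$
which gives (i). For a decomposition $(A,B)$ with $S=A\cap B$, pass from $r_Ar_{B\mid S}$ to $\theta_A\theta_{B\mid S}$ through $\theta_Ar_{B\mid S}$. The distance is at most
$$\varrho(r_A,\theta_A)+\varrho(\theta_Sr_{B\mid S},\theta_B)\le\varrho(r_A,\theta_A)+2\varrho(r_B,\theta_B).$$
Induction along a perfect numbering of the cliques gives (ii). □

Inequalities like (ii) are familiar; see Daskalakis and Pan (2017). The next lemma adapts the trimming used by Altschuler, Weed and Rigollet (2017) to give a two-way table prescribed margins.

**Lemma 3.2.** *Suppose that $\mathcal G$ has no special cycle. Let $\mathcal F\subseteq\mathcal I$ be a nonempty family of subsets of $S$, let $(r_T)_{T\in\mathcal F}$ be pairwise consistent distributions, and let $q$ be a distribution on $S$. Then some distribution $r$ on $S$ has the marginals $r_T$ and satisfies*
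$$d(r,q)\le\sum_{T\in\mathcal F}d(r_T,q_T).$$

**Proof.** We first show that pairwise consistent nonnegative measures $(m_T)_{T\in\mathcal F}$ of equal mass have a common extension. Number the vertices as in Proposition A.1(iii), with $V_i=\{v_1,\dots,v_i\}$. The sets $T\cap V_i$ with $v_i\in T\in\mathcal I$ are intersections of members of a chain, and so form a chain.

Suppose that a measure on $V_{i-1}$ has the required marginal on each $T\cap V_{i-1}$. Among the $T\in\mathcal F$ containing $v_i$, choose one with $T\cap V_i$ largest, and attach the conditional distribution of $X_{v_i}$ given $X_{T\cap V_{i-1}}$ under $m_T$. If there is no such $T$, attach any distribution. By consistency and the chain property, the new measure has the required marginal on every $T\cap V_i$.

Now put
$$m(x)=q(x)\min\Big\{1,\ \min_{T\in\mathcal F}\frac{r_T(x_T)}{q_T(x_T)}\Big\},$$
with $m(x)=0$ when $q(x)=0$. The mass removed from $q$ is at most $\sum_Td(r_T,q_T)$. The residuals $r_T-m_T$ are nonnegative, pairwise consistent and of equal mass. Add a common extension of them to $m$ to obtain $r$. Since both $r$ and $q$ dominate $m$, their distance is at most the mass removed. □

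### 3.2. The upper bounds

**Proof of Theorem 2.4(i) and (ii).** Take any estimators $q_S=q_S(x_S^{(n)})$, $S\in\mathcal I$. We define $r_S$ in order of increasing $|S|$, so that it depends only on $x_S^{(n)}$ and has marginal $r_T$ for each $T$ in
$$\mathcal F_S=\{T\in\mathcal I:T\subsetneq S\}.$$
The distributions already defined are pairwise consistent, because $\mathcal I$ is closed under intersection. If $\mathcal F_S$ is empty, put $r_S=q_S$.

Suppose first that there is no crossed edge. Then $\mathcal F_S$ is a chain: if $T,T'\in\mathcal F_S$, $b\in T\setminus T'$ and $c\in T'\setminus T$, the edge $\{b,c\}$ would be crossed. Let $T$ be its largest member and put $r_S=r_T\,(q_S)_{S\mid T}$. By Lemma 3.1(i),
$$h(r_S,\theta_S)\le h(r_T,\theta_T)+2h(q_S,\theta_S).$$

If we know only that there is no special cycle, obtain $r_S$ from $q_S$ by Lemma 3.2. Then
$$d(r_S,\theta_S)\le(1+|\mathcal F_S|)\,d(q_S,\theta_S)+\sum_{T\in\mathcal F_S}d(r_T,\theta_T).$$

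Let $\hat\theta$ be the Markov distribution with clique marginals $r_C$, which exists by DL's Theorem 2.6. It is local. Iterating these inequalities and using Lemma 3.1(ii), we get, for every data set and every $\theta\in M(\mathcal G)$,
$$\varrho(\hat\theta,\theta)\le K_0\sum_{S\in\mathcal I}\varrho(q_S,\theta_S).$$
Here $\varrho=h$ in the first case, $\varrho=d$ in the second, and $K_0$ depends only on $\mathcal G$. Take expectations, after squaring in the first case. The Hellinger bound in (ii) follows from $h^2\le d\le\sqrt2h$ and Jensen's inequality. □

## 4. Crossed edges

**Proof of Theorem 2.4(iii).** Let $\{b,c\}$ be crossed and put $\eta=1/(2\sqrt n)$. Let $X_b=(U_1,\dots,U_{2n})$ consist of independent signs with known means $\eta_j=(-1)^j\eta$. The model has members $\theta^1,\dots,\theta^{2n}$, where $X_c=U_j$ under $\theta^j$.

If $c\notin S$, then $\theta_S$ is known. If $S$ contains $c$ but not $b$, the uniform estimate has $h^2\le\eta^2/2$. If $S$ contains both, estimate $j$ by the first index for which $U_j$ agrees with $X_c$ throughout the sample. The probability of error is at most
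$$2n\Big(\frac{1+\eta^2}2\Big)^n\le2e^{1/4}n2^{-n}\le\frac3n .$$
Thus $R_{h^2}\le3/n$.

Let $\hat\theta$ be local, with maximum risk $\delta$ for the loss $h^2$. Write $u_j$ for the $n$ observed values of $U_j$. Since the edge is crossed, $\hat\theta_b$ depends only on $(u_1,\dots,u_{2n})$, and $\hat\theta[X_c]=\phi(X_c^{(n)})$ for some function $\phi$. The event $X_c\ne U_j$ is null under $\theta^j$, so its mass under $\hat\theta$ is at most $2h^2(\hat\theta,\theta^j)$. Hence
$$\mathbf E\,\big|\hat\theta_b[U_j]-\phi(u_j)\big|\le4\delta\qquad\text{for every }j. \tag{1}$$

The distribution of $u_j$ is $P_+$ or $P_-$, according to the sign of $\eta_j$. These have Hellinger affinity $(1-\eta^2)^{n/2}$, so
$$d(P_+,P_-)\le\{1-(1-\eta^2)^n\}^{1/2}\le\tfrac12 .$$
Le Cam's two-point argument gives
$$P_+|\phi-\eta|+P_-|\phi+\eta|\ge2\eta\{1-d(P_+,P_-)\}\ge\eta .$$
Put $A=(2n)^{-1}\sum_j|\hat\theta_b[U_j]-\eta_j|$. Together with (1), this yields $\mathbf EA\ge\eta/2-4\delta$.

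On the other hand $A=\hat\theta_b[g]$, where $g=(2n)^{-1}\sum_j\pm(U_j-\eta_j)$ for suitable signs. For any signs we have $|g|\le2$, $\theta_b[g]=0$ and $\theta_b[g^2]\le1/(2n)$. With $h=h(\hat\theta_b,\theta_b)$, the Cauchy–Schwarz inequality gives
$$A=\sum g\Big(\sqrt{\hat\theta_b}-\sqrt{\theta_b}\Big)^2+2\sum g\sqrt{\theta_b}\Big(\sqrt{\hat\theta_b}-\sqrt{\theta_b}\Big)\le4h^2+\frac{2h}{\sqrt n}.$$
Therefore $1/(4\sqrt n)\le8\delta+2\sqrt{\delta/n}$. This fails if $\delta<1/(200\sqrt n)$. □

## 5. Special cycles

The preceding example has structural zeros. The next has none, and shows that locality can raise the necessary sample size exponentially.

**Theorem 5.1.** *Suppose that $\mathcal G$ has a special cycle of length $k$, and let $D\ge16$ be a power of two. There is a model with at most $4D+k$ members, whose densities relative to the uniform distribution lie between $1/(200k)$ and $2$, such that:*

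(i) *for every $A\subseteq V$, $\theta_A$ can be identified from $X_A^{(n)}$ with error probability at most $(4D+k)e^{-n/200}$;*

(ii) *$L_d\ge1/(200k)$ whenever $n\le\sqrt D/4$.*

Theorem 2.4(iv) follows on taking for $D$ the least power of two with $D\ge16n^2$, and using $h^2\ge d^2/2$.

### 5.1. The model

For $s,z\in\{-1,1\}^D$, put $\psi_s(z)=\sin(\langle s,z\rangle/\sqrt D)$. Let $\Gamma(s,s')$ be the mean of $\psi_s\psi_{s'}$ under the uniform distribution.

**Lemma 5.2.** *The value $a=\Gamma(s,s)$ does not depend on $s$ and exceeds $0.43$, and $|\Gamma(s,s')|\le|\langle s,s'\rangle|/D$.*

*Further, let $s$ be uniform and, given $s$, draw $n\le\sqrt D/4$ pairs $(y,z)$ from the density $1+ty\psi_s(z)$, where $y$ is a sign and $|t|\le1$. The unconditional distribution of this sample is within $0.09$ of uniform in total variation.*

**Proof.** Put $\gamma=\cos(2/\sqrt D)$, so that $1-2/D\le\gamma\le e^{-2/D}$. If $s$ and $s'$ differ in $j$ places, the product formula for sines gives
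$$\Gamma(s,s')=\tfrac12(\gamma^j-\gamma^{D-j}).$$
Hence $a\ge(1-e^{-2})/2>0.43$ and $|\Gamma(s,s')|\le\frac12|D-2j|(1-\gamma)\le|\langle s,s'\rangle|/D$.

For the last assertion we use the usual second moment calculation. With $s,s'$ independent and uniform, $\Gamma(s,s')$ is symmetrically distributed. The $\chi^2$ divergence of the sample from uniform therefore satisfies
$$1+\chi^2=\mathbf E(1+t^2\Gamma)^n\le\mathbf E\cosh(n\Gamma)\le\mathbf E\cosh\frac{n\langle s,s'\rangle}D\le e^{n^2/(2D)}\le e^{1/32}.$$
Finally, $d\le\frac12\sqrt{\chi^2}<0.09$. □

Put $m=k-2$, $\varepsilon=1/(200k)$ and $\lambda=1-\varepsilon$. Name the variables around the cycle $W,Y_1,\dots,Y_m,Z$. Here $W$ and $Z$ take values in $\{-1,1\}^D$, and each $Y_i$ is a sign. Let $s_1,\dots,s_D\in\{-1,1\}^D$ be the mutually orthogonal rows of a Hadamard matrix. The model consists of the densities $1+g$, where $g$ is one of
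$$0,\qquad\lambda Y_1W_j,\qquad\lambda Y_1\psi_{s_j}(W),\qquad\lambda Y_iY_{i+1},\qquad\pm\lambda^mY_mZ_j, \tag{2}$$
with $1\le j\le D$ and $1\le i<m$. Each involves at most one edge and so is Markov.

**Proof of Theorem 5.1(i).** The marginal of $1+g$ on $A$ is $1+g$ if $A$ contains both variables appearing in $g$, and is uniform otherwise.

In $L^2$ of the uniform distribution, every nonzero function in (2) has squared norm greater than $0.4$. Distinct functions are orthogonal, with two exceptions. One is a pair of opposite sign. The other is $\lambda Y_1W_j$ with $\lambda Y_1\psi_{s_l}(W)$. Their inner product is at most $1/\sqrt D\le1/4$, because changing $W_j$ moves $\psi_{s_l}$ by at most $2/\sqrt D$. In all cases $\|g-g'\|^2\ge0.4$.

Among the functions in (2) that depend only on $X_A$, select one minimizing the sample mean of $\|g\|^2-2g$. Let $1+g_0$ be the true marginal. The criterion for $g$, less that for $g_0$, is an average of independent terms with mean $\|g-g_0\|^2$ and range of length at most $8$. By Hoeffding's inequality, a given $g\ne g_0$ is selected with probability at most $e^{-n/200}$. □

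### 5.2. The lower bound

We present the estimator with data in which $W$ is a copy of $Z$ with randomly reversed coordinates. Accuracy along the path through the $Y_i$ forces the estimate for $(W,Z)$ to reproduce this relation in most coordinates. It must then reproduce it in most Hadamard directions as well. But a Hadamard coordinate of $W$ appears to be independent of $Z$. The pairing of random signs with a Hadamard transform is familiar from dimension reduction [Ailon and Chazelle (2009)].

**Proof of Theorem 5.1(ii).** Let $\hat\theta$ be local, with maximum risk $\delta$ for the loss $d$. Since the cycle is special, the estimate for two consecutive variables depends only on their own data. Whenever those data are a sample from a marginal of the model, that estimate has expected error at most $\delta$, however the other data were generated.

Draw $\sigma$ uniformly from $\{-1,1\}^D$. Draw $n$ independent uniform values of $Z$, and in each observation put $W=\sigma Z$, the coordinatewise product. Let $\pi$ be the resulting estimate of the distribution of $(W,Z)$.

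For a function $t(W)$ equal to $W_j$ or $\psi_{s_j}(W)$, complete the observations independently as follows. Give $Y_1$ conditional mean $\lambda t(W)$, and obtain $Y_{i+1}$ by multiplying $Y_i$ by an independent sign of mean $\lambda$. Given $\sigma$, the data on $(W,Y_1)$, $(Y_i,Y_{i+1})$ and $(Y_m,Z)$ are samples from the densities
$$1+\lambda Y_1t(W),\qquad1+\lambda Y_iY_{i+1},\qquad1+\lambda^mY_m\,t(\sigma Z). \tag{3}$$
The estimate $\pi$ is the same for every choice of $t$.

First take $t(W)=W_j$. All the densities (3) are then marginals of the model. Along the sequence $W_j,Y_1,\dots,Y_m,\sigma_jZ_j$, each of the first $m$ consecutive pairs disagrees with probability $\varepsilon/2$, and the last with probability at most $m\varepsilon/2$. A union bound under the joint distribution $\hat\theta$ gives
$$\mathbf E\,\pi(W_j\ne\sigma_jZ_j)\le w,\qquad\text{where }w=m\varepsilon+(m+1)\delta. \tag{4}$$

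Put $\Delta_l=\pi\big[\,|\psi_{s_l}(W)-\psi_{s_l}(\sigma Z)|\,\big]$. The vectors $s_l/\sqrt D$ form an orthonormal basis, and the sine function is $1$-Lipschitz. So Jensen's inequality, Parseval's identity and (4) yield
$$\frac1D\sum_l\mathbf E\Delta_l^2\le\frac1D\,\mathbf E\,\pi\big[\,|W-\sigma Z|^2\big]\le4w .$$
Fix $l$ with $\mathbf E\Delta_l\le2\sqrt w$, and now take $t=\psi_{s_l}$.

The first two kinds of density in (3) are still marginals of the model. Hence
$$\mathbf E\,\hat\theta[Y_1t(W)]\ge\lambda a-2\delta,\qquad\mathbf E\,\hat\theta(Y_1\ne Y_m)\le(m-1)(\varepsilon/2+\delta).$$
Pointwise,
$$Y_mt(\sigma Z)\ge Y_1t(W)-2\cdot1\{Y_1\ne Y_m\}-|t(W)-t(\sigma Z)|.$$
It follows that
$$\mathbf E\,\hat\theta[Y_mt(\sigma Z)]\ge a-m\varepsilon-2m\delta-2\sqrt w. \tag{5}$$

However, $t(\sigma Z)=\psi_s(Z)$, where $s=\sigma s_l$ is uniform. By Lemma 5.2, the unconditional distribution of the data on $(Y_m,Z)$ is within $0.09$ of that of a uniform sample. The uniform distribution belongs to the model, so the estimate for $(Y_m,Z)$ has expected distance at most $\delta+0.09$ from uniform. For every $\sigma$, the function $Y_mt(\sigma Z)$ is bounded by $1$ and has uniform mean zero. Thus
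$$\mathbf E\,\hat\theta[Y_mt(\sigma Z)]\le2\delta+0.18. \tag{6}$$

From (5) and (6), $2w+2\sqrt w\ge a-0.18>0.25$, and so $w>0.01$. Since $m\varepsilon<0.005$, we conclude that $(k-1)\delta>0.005$. □

**Note.** The proof uses locality at data sets that are possible, but improbable, under the model. The estimators of Proposition 2.2 are local at all data sets, so this is no restriction for them.

Exact locality is not needed either. Suppose that altering the data outside a clique moves the estimate for that clique by at most $\eta$ in total variation. Define $\pi$ with all the $Y_i$ equal to $1$. The same argument, with $w+k\eta$ in place of $w$, gives $\delta+\eta>1/(200k)$.

## 6. Fixed prior laws

### 6.1. Local updating

Now let every variable take values in $[-1,1]$. Densities and integrals refer to the uniform probability measure, and "positive" means positive almost everywhere. A *law on densities* is a Borel probability measure on the set of densities in $L^1$. We evaluate densities as upper limits of dyadic averages, so that evaluation is jointly measurable and Fubini's theorem applies.

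A density $p_0$ is in the *Kullback–Leibler support* of a law if $\int p_0\log(p_0/p)<\epsilon$ has positive probability for every $\epsilon>0$. This is Schwartz's (1965) condition for posterior consistency. The word *support* alone refers to the $L^1$ topology.

**Definition 6.1.** A law *updates locally on* $C\subseteq V$ if $p_C\perp\!\!\!\perp X^{(n)}\mid X_C^{(n)}$ for every $n$.

**Lemma 6.2.** *Suppose that a law on densities updates locally on $C$ and gives the positive densities positive probability. Conditionally on $p$ being positive, $p_C\perp\!\!\!\perp p/p_C$.*

**Proof.** Let $r_n$ be the prior predictive density of $X_{V\setminus C}^{(n)}$ given $X_C^{(n)}$. Local updating says that
$$\mathbf E\Big(\prod_ip(x^i)\,\Big|\,p_C\Big)=r_n(x^{(n)})\prod_ip_C(x_C^i).$$
On the event that $p_C$ is positive, the conditional moment densities of the random density $p/p_C$, given $p_C$, are therefore the fixed functions $r_n$. Moments determine the law of a random probability measure, so $p_C$ and $p/p_C$ are independent on that event. Conditioning further on the positivity of $p/p_C$ preserves the independence. □

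### 6.2. Two groups of variables

Let $x$ and $y$ range over cubes, with distinguished coordinates $x_b$ and $y_c$. Put
$$f(x)=x_b/\sqrt2,\qquad g(y)=y_c/\sqrt2,\qquad\kappa=1+fg .$$
Write $u(x)$ and $v(y)$ for the marginals of a positive density $p(x,y)$. Call a law on positive densities *two-sided* if $u\perp\!\!\!\perp p/u$ and $v\perp\!\!\!\perp p/v$.

Let $\mathcal K$ consist of the densities with the same odds ratios as $\kappa$:
$$p=\frac{\xi(x)\zeta(y)\kappa(x,y)}{1+\alpha\beta},\qquad\alpha=\int f\xi,\quad\beta=\int g\zeta,$$
where $\xi$ and $\zeta$ are positive densities. For these,
$$u=\frac{\xi(1+\beta f)}{1+\alpha\beta},\qquad v=\frac{\zeta(1+\alpha g)}{1+\alpha\beta}. \tag{7}$$
Since $p/u=\zeta\kappa/(1+\beta f)$ determines $\zeta$, a two-sided law on $\mathcal K$ has $u\perp\!\!\!\perp\zeta$, and likewise $v\perp\!\!\!\perp\xi$.

From (7),
$$\alpha=\Phi_u(\beta),\qquad\beta=\Psi_v(\alpha), \tag{8}$$
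where $\Phi_u(t)$ is the mean of $f$ under the density proportional to $u/(1+tf)$, and $\Psi_v$ is defined in the same way from $v$ and $g$. These are continuous maps of $I=[-2^{-1/2},2^{-1/2}]$ into itself. They are strictly decreasing, because $(1+tf)/(1+t'f)$ is strictly decreasing in $f$ when $t<t'$.

For any positive $u,v$, the equations (8) have exactly one solution. A solution exists because $\Psi_v\circ\Phi_u$ has a fixed point, and each solution defines a member of $\mathcal K$ with marginals $u,v$. If $p,p'$ are two such members, then $\log(p/p')$ is the sum of a bounded function of $x$ and a bounded function of $y$. Hence $\int(p-p')\log(p/p')=0$, and $p=p'$.

**Proposition 6.3.** *Under a two-sided law on $\mathcal K$, $\alpha$ and $\beta$ are almost surely constant.*

**Proof.** Marginalizing to $(x_b,y_c)$ preserves the form of $p$, the values of $\alpha$ and $\beta$, and the relations $u\perp\!\!\!\perp\zeta$ and $v\perp\!\!\!\perp\xi$. We may therefore take $x$ and $y$ to be scalar. Let $\Sigma\subseteq I$ be the support of the distribution of $\beta$. Steps 1 to 3 show that $u$ is nonrandom if $\Sigma$ is infinite.

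*Step 1.* For points $x^0,\dots,x^3$ write
$$f_i=f(x^i),\qquad m_{ij}=\mathbf E\,u(x^i)u(x^j),\qquad m_{ijk}=\mathbf E\,u(x^i)u(x^j)u(x^k).$$
For distinct indices these moments are finite and positive almost everywhere. Fix $x^1,x^2,x^3$ outside a null set, and define the integrable random variable
$$\Lambda=\sum_{\rm cyc}(f_1-f_2)\frac{\xi(x^1)\xi(x^2)}{m_{12}},$$
the sum being over cyclic permutations of $1,2,3$. By (7),
$$\frac{\Lambda}{(1+\alpha\beta)^2}=\frac1{\prod_{i=1}^3(1+\beta f_i)}\sum_{\rm cyc}(f_1-f_2)(1+\beta f_3)\frac{u(x^1)u(x^2)}{m_{12}}. \tag{9}$$
Since $u\perp\!\!\!\perp\zeta$ and $\sum_{\rm cyc}(f_1-f_2)(1+\beta f_3)=0$, the expression (9) has conditional mean zero given $\zeta$.

Choose distinct $y^1,y^2,y^3$ at which (7) holds almost surely, with $v(y^j)>0$ and $\mathbf E\prod_j\{1+v(y^j)\}<\infty$. Almost every triple will do. Let $(z_1,z_2,z_3)=(\frac23+t,\frac23-t,\frac23)$ with $|t|<\frac13$. Multiply (9) by $\prod_j\zeta(y^j)^{z_j}$ and take expectations. Since $\sum z_j=2$, (7) and $v\perp\!\!\!\perp\xi$ give
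$$0=\mathbf E\Big(\Lambda\prod_j\{1+\alpha g(y^j)\}^{-z_j}\Big)\ \mathbf E\prod_jv(y^j)^{z_j}.$$
The second factor is finite and positive. The first, as a function of $t$, is a Laplace transform in the variable
$$\log\frac{1+\alpha g(y^2)}{1+\alpha g(y^1)},$$
which is a bounded one-to-one function of $\alpha$. Hence $\mathbf E(\Lambda\mid\alpha)=0$. As $v$ is independent of $(\Lambda,\alpha)$ and $\beta=\Psi_v(\alpha)$, we obtain $\mathbf E(\Lambda\mid\alpha,\beta)=0$.

*Step 2.* In particular $\mathbf E\{\Lambda(1+\alpha\beta)^{-3}\mid\beta\}=0$. By (7), $(1+\alpha\beta)^{-1}=\int u/(1+\beta f)$. Multiply (9) by this expression and use $u\perp\!\!\!\perp\beta$ to get
$$\sum_{\rm cyc}(f_1-f_2)\int\frac{1+\beta f_3}{1+\beta f_0}\,\frac{m_{012}}{m_{12}}\,dx^0=0 .$$
By continuity this holds for every $\beta\in\Sigma$. Since $\int m_{012}\,dx^0=m_{12}$ and $\sum_{\rm cyc}(f_1-f_2)=0$, it reduces to $\beta\int N/(1+\beta f_0)\,dx^0=0$, where
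$$N=\sum_{\rm cyc}(f_1-f_2)(f_0-f_3)\frac{m_{012}}{m_{12}} .$$
The last integral is analytic for $|\beta|<\sqrt2$. If $\Sigma$ is infinite it vanishes identically, so all moments of $N$ in $x^0$ vanish. Thus $N=0$ for almost every quadruple of points.

*Step 3.* For $\{i,j,k,l\}=\{0,1,2,3\}$ put $w_l=m_{ijk}/\sqrt{m_{ij}m_{ik}m_{jk}}$, and let
$$P_1=\frac{(f_2-f_3)(f_0-f_1)}{\sqrt{m_{23}m_{01}}},\quad
P_2=\frac{(f_3-f_1)(f_0-f_2)}{\sqrt{m_{13}m_{02}}},\quad
P_3=\frac{(f_1-f_2)(f_0-f_3)}{\sqrt{m_{12}m_{03}}}.$$
Dividing $N=0$ by $\sqrt{m_{01}m_{02}m_{03}}$ gives $P_1w_1+P_2w_2+P_3w_3=0$. Each $P_i$ is unchanged by the three double transpositions of the four points. Hence, almost everywhere,
$$\begin{pmatrix}0&P_1&P_2&P_3\\P_1&0&P_3&P_2\\P_2&P_3&0&P_1\\P_3&P_2&P_1&0\end{pmatrix}
\begin{pmatrix}w_0\\w_1\\w_2\\w_3\end{pmatrix}=0 .$$
Adding the rows shows that $P_1+P_2+P_3=0$. The vectors $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ are then eigenvectors with the nonzero eigenvalues $2P_1$, $2P_2$ and $2P_3$. Thus $w_0=w_1=w_2=w_3$.

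The ratio $m_{123}/\sqrt{m_{12}m_{13}m_{23}}$ is therefore almost everywhere unchanged when any one point is replaced, and so equals a constant $c_0$. Integrating over $x^3$ gives
$$\sqrt{m_{12}}=c_0\int\sqrt{m_{13}m_{23}}\,dx^3 .$$
So the positive, symmetric, square integrable kernel $c_0\sqrt{m_{12}}$ defines an orthogonal projection $\Pi$ on $L^2$.

If $\Pi$ had rank at least two, its range would contain a nonzero $\phi$ with $\int\phi=0$. Then $\Pi|\phi|>|\Pi\phi|=|\phi|$ almost everywhere, which is impossible for a projection. Hence the rank is one, and $m_{12}=\mathbf Eu(x^1)\,\mathbf Eu(x^2)$. Every integral $\int_Au$ then has variance zero, so $u$ is nonrandom.

*Step 4.* Suppose that $\Sigma$ is infinite. Then $\beta=\Phi_u^{-1}(\alpha)$ is independent of $v$. By (8), Fubini's theorem and continuity, there is a $v$ for which $\Psi_v\circ\Phi_u$ fixes every point of $\Sigma$. This contradicts the uniqueness of the solution of (8).

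So $\Sigma$ is finite. By independence, for almost every $u$ the map $\Phi_u$ sends $\Sigma$ into the support of $\alpha$, and for almost every $v$ the map $\Psi_v$ sends that support into $\Sigma$. For such $u$ and $v$, $\Psi_v\circ\Phi_u$ is a strictly increasing map of the finite set $\Sigma$ into itself, and hence fixes each point. By uniqueness, $\Sigma$ is a single point. The same argument applies to $\alpha$. □

We next remove the assumption that the odds ratios are known. Byrne and Dawid (2014) observed that conditioning on the odds ratios preserves both independences and both marginal laws. We use this in a limiting form.

**Proposition 6.4.** *If $\kappa$ is in the support of a two-sided law, then $\int fu=0$ almost surely.*

**Proof.** Let $O_\epsilon$ consist of the positive densities of the form $A(x)B(y)\kappa'(x,y)$, with $A$ and $B$ positive and $\|\kappa'-\kappa\|_1<\epsilon$. By truncation we may take $1/A$ and $1/B$ bounded, so $O_\epsilon$ is relatively open. It contains $\kappa$, and so has positive probability.

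Membership of $p$ in $O_\epsilon$ is equivalent to that of $p/u$, and to that of $p/v$. Conditioning on $O_{1/n}$ therefore gives a two-sided law, under which $u$ and $v$ each keep their original law.

The corresponding joint laws of $(u,v)$ are tight. Pass to a subsequence and use Skorokhod's representation. We obtain random densities $p_n$ with these conditional laws, whose marginals $u_n,v_n$ converge almost surely to positive limits $u,v$.

By Lemma B.1, $p_n$ converges almost surely to the member $p$ of $\mathcal K$ with marginals $u,v$. By Scheffé's lemma, $p_n/u_n\to p/u$ and $p_n/v_n\to p/v$ in $L^1$. Independence is preserved in the limit, so $p$ has a two-sided law on $\mathcal K$, with the original laws for $u$ and $v$.

Proposition 6.3 now gives constants $\alpha,\beta$ such that (8) holds almost surely under the original law. By continuity, (8) holds at the marginals $u=v=1$ of $\kappa$. For these the unique solution is $\alpha=\beta=0$. Hence $\int fu=\Phi_u(0)=0$ almost surely. □

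**Note.** The marginals themselves need not be known. If $u$ and $v$ are independent positive densities with $\int fu=\int gv=0$, the law of $uv\kappa$ is two-sided.

### 6.3. General graphs

**Theorem 6.5.** *Let $\{b,c\}$ be a crossed edge, and put*
$$p_0=1+\tfrac12x_bx_c,\qquad p_1=1+\tfrac12x_b .$$
*Consider a law on densities that updates locally on every clique.*

(i) *Its Kullback–Leibler support does not contain both $p_0$ and $p_1$.*

(ii) *If it is concentrated on positive densities, its support does not contain both. Its posterior is then inconsistent in total variation at one of them.*

*For a strong hyper Markov law on densities, the same conclusions hold for every edge.*

**Proof.** Choose cliques $C,C'$ with $b\in C\setminus C'$ and $c\in C'\setminus C$. In the strong hyper Markov case take instead $C=\{b\}$ and $C'=\{c\}$. The law then updates locally on these sets by DL's Corollaries 5.2 and 5.4.

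A density at finite Kullback–Leibler divergence from $p_0$ or $p_1$ is positive. So if (i) or (ii) failed, both would lie in the support of the law conditioned on positivity; for (i) this uses Pinsker's inequality. We work under that conditional law.

Write $x$, $y$ and $z$ for the variables in $C\setminus C'$, $C'\setminus C$ and $C\cap C'$. Let $p^z$ be the conditional density of $(x,y)$ given $z$. Its $x$-marginal is a function of $p_C$, and its conditional density of $y$ given $x$ is a function of $p/p_C$. By Lemma 6.2, applied to $C$ and to $C'$, the law of $p^z$ is two-sided for almost every $z$.

Since $z$ is uniform and independent of $(x,y)$ under $p_0$,
$$\int\|p^z-\kappa\|_1\,dz\le2\|p-p_0\|_1 .$$
Let $N_t$ be the set of $z$ for which $\|p^z-\kappa\|_1\ge t$ almost surely. By Fubini's theorem, $2\|p-p_0\|_1\ge t\int_{N_t}dz$ almost surely. As $p_0$ is in the support, $N_t$ is null for every $t>0$. Thus $\kappa$ is in the support of the law of $p^z$ for almost every $z$.

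Proposition 6.4 shows that, almost surely, $X_b$ has conditional mean zero given almost every $z$. Hence $\int x_bp=0$ almost surely. But $\int x_bp_1=1/6$, so $p_1$ is not in the support, a contradiction. For the last assertion of (ii), a neighbourhood with prior probability zero has posterior probability zero. □

The condition on the graph cannot be weakened.

**Theorem 6.6.** *If $\mathcal G$ has no crossed edge, there is a hyper Markov law on positive densities that updates locally on every clique, has every positive continuous Markov density in its Kullback–Leibler support, and is almost surely consistent in total variation at each of them.*

**Proof.** Number the vertices in decreasing order of the number of cliques containing them, and direct the edges accordingly. Since no edge is crossed, every clique containing a vertex contains its parents. So the directed graph is perfect and every clique is ancestral.

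For each vertex choose a sequence of positive continuous conditional densities given its parents, whose logarithms are uniformly dense among the logarithms of all such densities. Independently at each vertex, select the $j$th with probability $3\cdot4^{-j}$, and let $p$ be the product. This law is directed hyper Markov, and hence hyper Markov by DL's Proposition 3.8. The factors belonging to a clique $C$ multiply to $p_C$ and are independent of the others, so updating is local.

A positive continuous Markov density $p^*$ factorizes in the same way, and so is in the Kullback–Leibler support. For consistency we use the argument of Walker (2004). The prior atoms $p_j$ have masses $\pi_j$ with $\sum_j\sqrt{\pi_j}<\infty$. If
$$J_n=\sum_{j:\,h(p_j,p^*)>\epsilon}\pi_j\prod_{i=1}^n\frac{p_j(X^i)}{p^*(X^i)},$$
then $\mathbf E\sqrt{J_n}\le(1-\epsilon^2)^n\sum_j\sqrt{\pi_j}$. Thus $J_n$ almost surely decays exponentially. By the strong law and the support condition, the corresponding sum over all $j$ eventually exceeds $e^{-n\eta}$, for every $\eta>0$. The ratio of the two sums, which is the posterior probability that $h(p,p^*)>\epsilon$, tends to zero. □

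**Note.** Theorem 6.5 concerns one fixed prior. The support of a hyper Dirichlet law on histograms comes arbitrarily close to both $p_0$ and $p_1$ as the grid is refined. We make no claim about priors that charge distributions with a singular part. For priors that charge densities with zeros, we prove only assertion (i).

## APPENDIX

### A. Graph theory

A *sun* consists of a complete set $w_1,\dots,w_k$, with $k\ge3$, and $k$ further vertices, the $i$th adjacent only to $w_i$ and $w_{i+1}$, where $w_{k+1}=w_1$. The six-vertex graph of the Introduction is the smallest sun.

**Proposition A.1.** *Let $\mathcal G$ be decomposable.*

(i) *It has a crossed edge if and only if it has an induced path on four vertices.*

(ii) *It has no special cycle if and only if it is strongly chordal, that is, has no induced sun.*

(iii) *If it has no special cycle, its vertices can be numbered so that, for each $i$, the sets $C\cap\{v_1,\dots,v_i\}$, with $C$ a clique containing $v_i$, form a chain under inclusion.*

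**Proof.** If $a-b-c-e$ is an induced path, cliques containing $\{a,b\}$ and $\{c,e\}$ show that $\{b,c\}$ is crossed. Conversely, let $\{b,c\}$ be crossed. By maximality, a clique containing $b$ but not $c$ has a vertex $a$ not adjacent to $c$. Likewise $c$ has a neighbour $e\ne b$ not adjacent to $b$. If $a$ and $e$ were adjacent there would be a chordless four-cycle, so $a-b-c-e$ is induced.

Assertion (ii) is due to Farber (1983). The absence of a special cycle says that the hypergraph of cliques is totally balanced, or $\beta$-acyclic. Assertion (iii) is the elimination theorem for such hypergraphs of Brouwer and Kolen (1980); see also Brault-Baron (2016). □

### B. Approximation with given marginals

The notation is that of subsection 6.2. More general stability theorems of this type are known for the Schrödinger problem [Nutz and Wiesel (2023)]. We prove the version needed.

**Lemma B.1.** *Let $p_n\in O_{\epsilon_n}$ with $\epsilon_n\to0$. Suppose that the marginals $u_n,v_n$ converge in $L^1$ to positive densities $u,v$. Then $p_n$ converges in $L^1$ to the member of $\mathcal K$ with marginals $u,v$.*

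**Proof.** Write $p_n=A_nB_n\kappa_n$ with $\|\kappa_n-\kappa\|_1<\epsilon_n$, scaled so that $1$ is a median of $B_n$. Since $\frac12\le\kappa\le\frac32$,
$$u_n(x)\ge A_n(x)\Big(\frac14-\int|\kappa_n-\kappa|\,dy\Big).$$
Hence the sequence $A_n$ is bounded in measure.

The set $\{B_n\le1\}$ has measure at least $\frac12$, and $v$ is positive. So there is a $\gamma>0$ with $\int_{B_n\le1}v_n\ge2\gamma$ for large $n$. By uniform integrability of the $u_n$, we can choose $M$ with $\int_{A_n>M}u_n\le\gamma$ for large $n$. Then
$$\gamma\le\iint_{A_n\le M,\ B_n\le1}p_n\le\frac32\int(A_n\wedge M)+M\epsilon_n .$$
Eventually $\int(A_n\wedge M)\ge\gamma/2$, and therefore
$$v_n(y)\ge B_n(y)\Big(\frac\gamma4-M\int|\kappa_n-\kappa|\,dx\Big).$$
Thus $B_n$ is also bounded in measure.

Put $M_n=\epsilon_n^{-1/3}$ and $q_n=(A_n\wedge M_n)(B_n\wedge M_n)\kappa$. Then
$$\|p_n-q_n\|_1\le\int_{A_n>M_n}u_n+\int_{B_n>M_n}v_n+M_n^2\epsilon_n\longrightarrow0 .$$
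After normalization, $q_n$ belongs to $\mathcal K$ and has marginals $u_n'\to u$ and $v_n'\to v$. By (7) it equals
$$\frac{u_n'v_n'\,\kappa\,(1+\alpha_n\beta_n)}{(1+\beta_nf)(1+\alpha_ng)} .$$
Every limit point of $(\alpha_n,\beta_n)$ in $I^2$ solves (8) for $u,v$. That solution is unique, and the result follows. □
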